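# Predicting with all prunings of a planar decision graph in time nearly independent of its size

Claude

*Autonomous unpublished manuscript*

## Abstract

Takimoto and Warmuth showed that on-line algorithms with one multiplicatively updated weight per pruning of a planar decision graph can be simulated exactly in $O(n)$ time per trial, where $n$ is the number of edges. We give an exact simulation that takes $O(h^2k^{\omega-2}\log^2 n)$ time. Here $h$ is the depth of the graph, $k\le h$ is the length of the instance, and $\omega$ is any feasible exponent for matrix multiplication. The time is thus polylogarithmic for graphs of polylogarithmic depth, and all loss bounds are unchanged. The simulation also covers planar graphs whose source and sink share no face. We prove that algebraic simulations need $\Omega(\min\{n,h^2\})$ time, so the dependence on the depth is nearly optimal.

## 1. Introduction

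A large decision tree often predicts better after it has been pruned. An on-line learner need not commit to one pruning: it can weight all of them and let them vote. Building on context tree weighting [20], Helmbold and Schapire [10] implemented such a vote in time proportional to the length of the path that the instance follows. Pereira and Singer [14] did the same for prunings defined by edges. In both cases the cost of a trial does not depend on the size of the tree.

Takimoto and Warmuth [18] extended the method to directed acyclic graphs (dags). For series–parallel dags they kept the time linear in the length of the instance. For planar dags their main theorem gives time $O(n)$, where $n$ is the number of edges, because every trial runs the forward–backward algorithm on the whole dual graph. Their later weight pushing algorithm [19] also sweeps the whole graph. Algorithms based on specialists [9,12] look only at the current path, but they make different predictions and have different loss bounds. We know of no earlier improvement of the $O(n)$ bound for exact simulation on planar dags.

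In this paper we reduce the dependence on $n$ to a squared logarithm. Let $h$ be the length of a longest path and $k$ the length of the current instance. After preprocessing, a trial takes time

$$O(h^2k^{\omega-2}\log^2 n)\tag{1}$$

in the worst case, provided that $r\times r$ matrices can be multiplied with $O(r^\omega)$ operations. One may take $\omega=2.372$ [1] or, by a recent preprint [13], any $\omega>9/4$. With the latter value, (1) is polynomially smaller than $n$ whenever $h\le n^{4/9-\varepsilon}$. On the other hand, we show that at depth $\Theta(\sqrt n)$ no algebraic simulation beats $O(n)$.

We store path sums between the boundary nodes of the pieces of a hierarchical decomposition. This idea is well known from nested dissection [11] and its dynamic versions [8], and from adaptive inference in graphical models [6,17]. Low-rank corrections of path sums are familiar from dynamic matrix inversion [16]. With boundaries of size about $h$, these techniques spend order $h^2\log n$ on each changed weight, which is cubic in $h$ for a long instance. Fast matrix multiplication does not help by itself, since the edges of the instance may fall into $k$ different pieces that all have large boundaries.

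Our main contribution is a decomposition in which this cannot happen. Its pieces of order $j$ have boundaries of size $O(h/2^j)$, and every path meets only $O((j+1)2^j\log^2 n)$ of them. Up to logarithmic factors, a whole path can therefore be updated for the price of one matrix product. The construction nests binary searches, in the spirit of the trapezoid method for point location [15] and of geodesic triangulations [4]. We obtain the prediction by differentiating the update, using the theorem of Baur and Strassen [2]. Darwiche [5] computes marginals in Bayesian networks by differentiation in a similar way.

Section 2 describes the prediction problem. Section 3 puts the dag in layered form, and Section 4 constructs the decomposition. Section 5 gives the algorithm for dags whose source and sink share a face, and Section 6 removes this assumption. The lower bound is proved in Section 7.

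## 2. On-line pruning and the direct algorithm

A *decision dag* $G$ is an acyclic directed graph with a source $\mathtt s$ and a sink $\mathtt t$ in which every vertex lies on an $\mathtt s$–$\mathtt t$ path. Parallel edges are allowed. We write $n\ge2$ for the number of edges and $h$ for the *depth*, the largest number of edges on a path. A *pruning* is a set of edges that contains exactly one edge of each $\mathtt s$–$\mathtt t$ path.

Call a vertex set *closed* if it contains $\mathtt s$, omits $\mathtt t$, and is entered by no edge. The edges leaving a closed set form a pruning, and this correspondence is a bijection. Indeed, given a pruning $R$, all paths from $\mathtt s$ to a vertex $u$ contain the same number of edges of $R$, because they have a common continuation to $\mathtt t$. The vertices for which this number is zero form the unique closed set that yields $R$.

In each trial the learner receives an $\mathtt s$–$\mathtt t$ path $P$, the *instance*, with a prediction $\xi(e)$ for each $e\in P$. A pruning $R$ predicts $x_R=\xi(e)$, where $e$ is its edge on $P$. The learner predicts $\hat y$, observes an outcome $y$ and incurs a loss.

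The *direct algorithm* keeps a weight $w_R$ for every pruning. Initially $w_R=\prod_{e\in R}v_e$ for given edge weights $v_e$. It predicts $\hat y=\mathtt{pred}(\boldsymbol w,\boldsymbol x)$ and then multiplies each $w_R$ by $f(x_R,\hat y,y)$, for a fixed function $f$. As in [18], $\mathtt{pred}$ is *projection-preserving*: its value is unchanged when prunings with equal predictions are merged and their weights added. The aggregating algorithm, the weighted average algorithm (WAA) and the exponentiated gradient algorithm are all of this form. To *simulate* the direct algorithm is to make exactly the same predictions.

Define the polynomial

$$Z(\boldsymbol v)=\sum_R\prod_{e\in R}v_e ,$$

where $R$ ranges over the prunings.

**Proposition 1** (Takimoto and Warmuth [18, Lemmas 6 and 7]). *The relation $w_R=\prod_{e\in R}v_e$ is maintained if, after each trial, $v_e$ is multiplied by $f(\xi(e),\hat y,y)$ for every $e\in P$. The prediction of the direct algorithm is obtained by applying $\mathtt{pred}$ to the predictions $\xi(e)$ and the weights*

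$$w'_e=\sum_{R\ni e}w_R=v_e\frac{\partial Z}{\partial v_e},\qquad e\in P.\tag{2}$$

So a trial with $|P|=k$ requires $k$ partial derivatives and $k$ changes of weight. As in [18], arithmetic operations have unit cost, and we do not count the one call of $\mathtt{pred}$ and the $k$ calls of $f$. Throughout, $\omega\in[2,3]$ is a constant such that $r\times r$ matrices can be multiplied by a division-free straight-line algorithm in time $O(r^\omega)$.

## 3. Layered dags and their duals

Call $G$ *cofacial* if it has a planar embedding with $\mathtt s$ and $\mathtt t$ on the outer face. The downward drawing used in [18] requires this property. We assume it until Section 6.

Let $H$ be the least power of two with $H\ge2h$. Give $\mathtt t$ *level* $H$. Give every other vertex a level equal to twice the length of a longest path to it from $\mathtt s$. Subdivide the edges so that each new edge joins consecutive levels. The first segment of an old edge $e$ receives weight $v_e$, and its other segments receive weight $0$.

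A pruning of the resulting dag $G'$ consists of a pruning of $G$ together with a choice of one segment of each of its edges. Hence $Z$ is unchanged. The dag $G'$ has $O(nh)$ edges, at most $n$ vertices on each level, and no parallel edges. An instance of length $k$ becomes a path of $G'$ on which $k$ weights change.

A cofacial dag can be drawn without crossings, keeping its embedding, so that each level lies on a horizontal line and all edges run downward (see [7, Chapter 4]). Fix such a drawing of $G'$. The edges between two consecutive levels form a *layer*. Each level and each layer is ordered from left to right, and the tail and head of an edge are nondecreasing functions of its position in the layer.

For an edge $e$ and an $\mathtt s$–$\mathtt t$ path $\Gamma$, we write $e<\Gamma$, $e\le\Gamma$, and so on, to compare $e$ with the edge of $\Gamma$ in the same layer. Paths are compared layer by layer. Since tails and heads are monotone, the layerwise minimum $\Gamma\wedge\Gamma'$ and maximum $\Gamma\vee\Gamma'$ of two $\mathtt s$–$\mathtt t$ paths are again $\mathtt s$–$\mathtt t$ paths. In particular, through each vertex $z$ there is a leftmost $\mathtt s$–$\mathtt t$ path $\lambda(z)$ and a rightmost one $\rho(z)$.

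**Lemma 2.** *Let $e$ be an edge and $z$ a vertex of $G'$.*

*(a) Some $\mathtt s$–$\mathtt t$ path contains both $e$ and $z$ if and only if $\lambda(z)\le e\le\rho(z)$.*

*(b) If $e<\lambda(z)$, every $\mathtt s$–$\mathtt t$ path through $e$ passes strictly to the left of $z$. If $e>\rho(z)$, every such path passes strictly to the right of $z$.*

**Proof.** The condition in (a) is necessary by definition. If it holds and $\Gamma$ is any $\mathtt s$–$\mathtt t$ path through $e$, then $(\Gamma\vee\lambda(z))\wedge\rho(z)$ contains both $e$ and $z$.

For (b), suppose that $e<\lambda(z)$ and that a path $\Gamma$ through $e$ passes through $z$ or to its right. Then $\Gamma\wedge\lambda(z)$ contains $e$ and $z$, contrary to (a). The other case is symmetric. □

The *dual* $D$ has a node for each inner face of $G'$. It also has two *outer nodes* $a_i$ and $a'_i$ for each layer $i$, placed at its left and right ends. Each edge of $G'$ gives an arc of the same weight, directed from the node on its left to the node on its right. We identify edges with their arcs, and define the weight of a path in $D$ as the product of its arc weights.

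By [18, Section 3 and Proposition 1], $D$ is acyclic, and the prunings of $G'$ are exactly the paths of $D$ from some $a_i$ to some $a'_{i'}$. (We have only reversed the arcs and split the two outer faces used there.)

## 4. A hierarchy that every path crosses rarely

For $0\le j\le\log_2H$, divide the layers into $2^j$ consecutive groups of $H/2^j$ layers each. These are the *slabs of order $j$*. For every level, fix a balanced binary search tree on its vertices. Let $d=O(\log n)$ bound the number of vertices on a search path. The same search tree will be used whenever that level is searched.

We define a rooted tree of nonempty edge sets, called *cells*. A cell of order $j$ lies in a slab of order $j$. It has two *poles* $u$ and $u'$, on the top and bottom levels of the slab, and each of its edges lies on a path from $u$ to $u'$. A cell of order $\log_2H$ is therefore a single edge, and it is a leaf. Every other cell has a *pivot*, which is a vertex on the middle level of its slab.

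Some cells are called *clusters*. The pivot of a non-leaf cluster is the root of the search tree of its middle level. The root cell consists of all edges and is a cluster of order $0$, with poles $\mathtt s$ and $\mathtt t$.

Let $X$ be a cell of order $j$ with poles $u,u'$ and pivot $z$. Its children are the nonempty sets among the following four:

- the edges of $X$ with $e<\lambda(z)$, which form a cell of order $j$ with the same poles and with the left child of $z$ as pivot;
- the edges of $X$ with $e>\rho(z)$, which form a cell of order $j$ with the same poles and with the right child of $z$ as pivot;
- the remaining edges of $X$ above the middle level, which form a cluster of order $j+1$ with poles $u,z$;
- the remaining edges of $X$ below the middle level, which form a cluster of order $j+1$ with poles $z,u'$.

The new poles are valid by Lemma 2(a). Lemma 2 also gives the following *search property*. If $e$ lies on an $\mathtt s$–$\mathtt t$ path that meets the middle level in $x$, then the pivots that $e$ encounters on this level follow the search path to $x$, and stop at $x$ at the latest. In particular, the required child of $z$ always exists.

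The *boundary* $\partial X$ of a cell consists of those nodes of $D$ incident with an arc of $X$ that are outer nodes or are also incident with an arc outside $X$.

**Lemma 3.** *A cell $X$ of order $j$ satisfies $|\partial X|\le14H/2^j$.*

**Proof.** Let $\sigma$ be the slab of $X$. By construction, $X$ is the set of edges of $\sigma$ that satisfy a list of conditions of the forms $e<\Gamma$, $e\le\Gamma$, $e\ge\Gamma$ and $e>\Gamma$, where each $\Gamma$ is an $\mathtt s$–$\mathtt t$ path. Conditions of the same form can be merged using $\wedge$ or $\vee$. So at most four paths suffice to define $X$.

Add to these the leftmost and rightmost $\mathtt s$–$\mathtt t$ paths through both poles, $\Gamma_l$ and $\Gamma_r$. Mark both ends of every arc that lies in $\sigma$ and on one of these six paths. Mark also the outer nodes of the layers of $\sigma$. At most $14H/2^j$ nodes are marked.

Let $F$ be an unmarked node incident with some $e\in X$. Then $F$ is an inner face, and $\Gamma_l<e<\Gamma_r$. The parts of $\Gamma_l$ and $\Gamma_r$ in $\sigma$ have the same endpoints. The edge $e$, and hence the face $F$, lies in the region that they enclose. Thus all edges of $F$ lie in $\sigma$.

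The face $F$ lies on one side of each path defining $X$ and, being unmarked, has no edge on that path. So all edges of $F$ compare with these paths as $e$ does. They all belong to $X$, and $F\notin\partial X$. □

**Lemma 4.** *Let $P$ be an $\mathtt s$–$\mathtt t$ path and $\sigma$ a slab of order $j$. The edges of $P$ in $\sigma$ meet at most $d(1+jd)$ cells of order $j$.*

**Proof.** The cluster of order $j$ that contains an edge of $\sigma$ is determined by the outcomes of $j$ searches. They take place on the middle levels of the $j$ larger slabs containing $\sigma$. Each of these levels is at or above the top of $\sigma$, or at or below its bottom. By the search property, the edges of $P$ in $\sigma$ together encounter at most $jd$ pivots in these searches, since all of them lie on the search paths to the vertices of $P$.

Fix such a pivot $z$. By Lemma 2, the comparison of an edge of $P$ with $\lambda(z)$ and $\rho(z)$ has at most two possible outcomes. Either the edge lies on a common path with $z$, or it is sent to the side on which $P$ passes $z$.

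If $z$ is at or above the top of $\sigma$, the first outcome means that $z$ reaches the tail of the edge. This holds on a final segment of $P\cap\sigma$. If $z$ is at or below the bottom, the first outcome likewise occurs on an initial segment. So each pivot changes its outcome at most once along $P\cap\sigma$, and $P\cap\sigma$ meets at most $1+jd$ clusters of order $j$.

Within each of these clusters, the edges of $P$ follow a single search path. They therefore meet at most $d$ cells of order $j$. □

## 5. Fast implementation of the direct algorithm

For each cell $X$ we store a matrix $M_X$ indexed by $\partial X$. Its entry $M_X[F,F']$ is the total weight of the nonempty paths of $D$ from $F$ to $F'$ that use only arcs of $X$ and have no interior node in $\partial X$. At a leaf, one entry is the weight of the edge and the others are zero. At the root the boundary consists of the outer nodes, so

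$$Z=\sum_{i,i'}M_{\rm root}[a_i,a'_{i'}].\tag{3}$$

Let $X$ have children $X_1,\dots,X_c$, where $c\le4$, and put $B=\bigcup_i\partial X_i$. Then $\partial X\subseteq B$. Extend each $M_{X_i}$ by zeros to a matrix indexed by $B$, and let $A$ be the sum of these matrices. Let $J$ be the diagonal matrix with ones on $B\setminus\partial X$ and zeros on $\partial X$. We list $B$ in a topological order of $D$, which makes $A$ strictly upper triangular.

**Lemma 5.** *The matrix $M_X$ is the restriction to $\partial X$ of*

$$K(A)=A+AJA+AJAJA+\cdots=(I-AJ)^{-1}A=A(I-JA)^{-1}.$$

**Proof.** A node incident with arcs of two different children lies in $B$. A node of $B$ incident with an arc of $X_i$ lies in $\partial X_i$. Hence the paths counted by $A$ are exactly the nonempty paths in $X$ that have both ends, and no interior node, in $B$. Each is counted once.

Cut a path counted by $M_X$ at its nodes in $B$. This gives a sequence of paths counted by $A$, joined at nodes of $B\setminus\partial X$. Since $D$ is acyclic, every such sequence with ends in $\partial X$ comes from exactly one path. This proves the series formula. The series is finite because $A$ is strictly triangular, and the two closed forms follow. □

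**Lemma 6.** *Suppose that $k$ weights on one $\mathtt s$–$\mathtt t$ path of $G'$ are changed. Then all matrices $M_X$ and the value $Z$ can be updated in time $O(h^2k^{\omega-2}\log^2n)$. The arithmetic is division-free, and the sequence of operations depends only on which edges are changed.*

**Proof.** Let $k_X$ be the number of changed edges in $X$, and call $X$ *active* if $k_X>0$. We find the active cells by climbing from the changed leaves, stopping at cells already visited. We then process them from the bottom up. For each active cell we compute the new matrix $M'_X$ and a factorization

$$M'_X-M_X=U_XW_X$$

whose inner dimension is at most $\min\{k_X,|\partial X|\}$. At a leaf the inner dimension is one.

Consider an active non-leaf cell and put $b=|B|$. Concatenating the factors of its active children gives $A'-A=UW$, with inner dimension $r\le\min\{k_X,4b\}$. The two closed forms in Lemma 5 yield

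$$
\begin{aligned}
K(A')-K(A)&=(I-A'J)^{-1}\bigl[A'(I-JA)-(I-A'J)A\bigr](I-JA)^{-1}\\
&=\bigl[(I-A'J)^{-1}U\bigr]\,\bigl[W(I-JA)^{-1}\bigr].
\end{aligned}\tag{4}
$$

Each factor in the last line is the solution of a unit triangular system with $r$ right-hand sides. Pad the dimension to a multiple of $r$ and solve by substitution with $r\times r$ blocks. This takes $O(\lceil b/r\rceil^2)$ block products and $\lceil b/r\rceil$ inversions of unit triangular blocks. Such a block is inverted in time $O(r^\omega)$, without division, by recursive use of

$$\begin{pmatrix}T_1&T_2\\0&T_3\end{pmatrix}^{-1}=\begin{pmatrix}T_1^{-1}&-T_1^{-1}T_2T_3^{-1}\\0&T_3^{-1}\end{pmatrix}.$$

Restricting the two factors to $\partial X$ gives $U_X$ and $W_X$. Another $O(\lceil b/r\rceil^2)$ block products give $M'_X$. If $r>|\partial X|$, we replace the factorization by $(M'_X-M_X)\cdot I$. Since $r\le4b$ and $r\le k$, the time spent on $X$ is $O(b^2r^{\omega-2})=O(b^2k^{\omega-2})$.

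For a cell of order $j$, Lemma 3 gives $b\le56H/2^j$. By Lemma 4 there are at most $2^jd(1+jd)$ active cells of that order. Up to a constant factor, the total time is therefore at most

$$\sum_{j\ge0}2^jd(1+jd)\left(\frac H{2^j}\right)^2k^{\omega-2}=O(H^2k^{\omega-2}d^2).\tag{5}$$

Finally, evaluating (3) takes time $O(H^2)$. □

**Lemma 7.** *For an instance of length $k$, the weights (2) can be computed in time $O(h^2k^{\omega-2}\log^2n)$.*

**Proof.** Regard the computation of Lemma 6 as a straight-line program. Its variables are the $k$ new weights, and the stored matrix entries are constants. For every value of the variables, it returns $Z$ with all other weights held at their current values.

By the theorem of Baur and Strassen [2], if a polynomial is computed by a division-free straight-line program of length $\ell$, then its whole gradient can be evaluated with $O(\ell)$ operations. One runs the program, records the intermediate values, and applies the chain rule in reverse order. We do this with the variables set to the current weights, leaving the stored matrices untouched. □

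The resulting algorithm is shown in Fig. 1.

```
Build the layered dag, the cells and the matrices M_X
For each trial
    Receive a path P and the predictions ξ(e), e ∈ P
    Compute w'_e, e ∈ P, by Lemma 7
    Predict ŷ = pred(w', ξ) and observe y
    Multiply v_e by f(ξ(e), ŷ, y), e ∈ P
    Update the matrices by Lemma 6
```

Fig. 1. The hierarchical simulation.

It remains to bound the preprocessing. All paths $\lambda(z)$ and $\rho(z)$ can be tabulated in time $O(nh^2)$. The cells and their boundaries can then be found in time proportional to the sum of the sizes of the cells. An edge lies in at most $d$ cells of each order, so the sizes of the cells of one order sum to $O(nhd)$.

For a cell of order $j$ we have $b\le\min\{2|X|,56H/2^j\}$. Its matrix thus occupies space $O(|X|H/2^j)$, and Lemma 5 computes it in time $O(b^\omega)=O(|X|(H/2^j)^{\omega-1})$. Summing over all cells, and using Proposition 1 and Lemmas 6 and 7, we obtain the following theorem.

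**Theorem 8.** *On a cofacial decision dag, the algorithm of Fig. 1 simulates the direct algorithm. It uses $O(nh^\omega\log n)$ preprocessing time and stores $O(nh^2\log n)$ numbers between trials. A trial with an instance of length $k$ takes time $O(h^2k^{\omega-2}\log^2n)$.*

## 6. Planar dags whose source and sink share no face

Not every planar decision dag is cofacial. An example is the cube, directed from one corner to the opposite corner. We now extend Theorem 8 to such dags.

Form the layered dag $G'$ as before, embed it in the sphere, and cut the sphere open along an $\mathtt s$–$\mathtt t$ path $Q$. This duplicates the edges and interior vertices of $Q$. Every other edge at a duplicated vertex stays attached to the copy on its own side. The result is a layered decision dag $G''$, without parallel edges, that has a face bounded by two copies $Q_l$ and $Q_r$ of $Q$. We take this face as the outer face, so that $Q_l$ and $Q_r$ are the leftmost and rightmost paths. The edges of $Q_l$ keep their weights, and those of $Q_r$ get weight $1$. We build the cells and matrices for $G''$.

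The closed sets of $G'$ correspond to the closed sets of $G''$ that contain both copies or neither copy of each duplicated vertex. Thus the prunings of $G'$ correspond, with the same weights, to the prunings of $G''$ that meet $Q_l$ and $Q_r$ in the same layer. Formula (3) is replaced by

$$Z=\sum_iM_{\rm root}[a_i,a'_i].\tag{6}$$

An instance $P$ may cross $Q$ many times, so its image in $G''$ need not be a path. (Edges shared with $Q$ are mapped to $Q_l$.) We therefore need a substitute for Lemma 4.

**Lemma 9.** *In a slab $\sigma$ of order $j$, the image of $P$ meets at most $10d(1+jd)$ cells of order $j$.*

**Proof.** Break $P$ at every vertex that it shares with $Q$. Each piece becomes a directed path of $G''$ with both ends on $Q_l\cup Q_r$. We count $\mathtt s$ and $\mathtt t$ as vertices of $Q_l$.

At most two pieces have edges both inside and outside $\sigma$, and each of them extends to an $\mathtt s$–$\mathtt t$ path. The pieces inside $\sigma$ with both ends on $Q_l$ occupy disjoint layers, so they can be joined along $Q_l$ into a single $\mathtt s$–$\mathtt t$ path. The same holds for $Q_r$. By Lemma 4, these four groups together meet at most $4d(1+jd)$ cells of order $j$ in $\sigma$.

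Let $Y$ be the set of edges on pieces inside $\sigma$ that run from $Q_l$ to $Q_r$. By symmetry, it suffices to show that $Y$ meets at most $3d(1+jd)$ cells of order $j$. Extend each such piece to an $\mathtt s$–$\mathtt t$ path, using $Q_l$ before it and $Q_r$ after it.

Consider the $j$ searches that determine the cluster of order $j$ of an edge of $Y$. Call a pivot *upper* if it is at or above the top of $\sigma$, and *lower* if it is at or below the bottom. By the search property, the searches among upper pivots head for the vertex of $Q_l$, and those among lower pivots head for the vertex of $Q_r$. So at most $jd$ pivots are encountered by all of $Y$. By Lemma 2(b), an edge $e\in Y$ cannot have $e>\rho(z)$ for an upper pivot $z$, or $e<\lambda(z)$ for a lower one. Its outcome at $z$ is therefore determined by whether it belongs to

$$S_z=\begin{cases}\{e\in\sigma:e<\lambda(z)\}&\text{if $z$ is upper},\\ \{e\in\sigma:e\le\rho(z)\}&\text{if $z$ is lower}.\end{cases}$$

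We claim that any two sets $S_z$ and $S_{z'}$ are nested. If their defining paths have no common vertex on the levels of $\sigma$, then one is strictly to the left of the other throughout $\sigma$, and the claim holds. Otherwise there are three cases.

- Both pivots are upper. After their first common vertex $x$ in $\sigma$, both paths follow $\lambda(x)$. So one is weakly to the left of the other throughout $\sigma$.
- Both pivots are lower. Before their last common vertex $x$ in $\sigma$, both paths follow $\rho(x)$, and the same conclusion holds.
- The pivot $z$ is upper and $z'$ is lower. Then $z$ reaches $z'$ through the common vertex, so some $\mathtt s$–$\mathtt t$ path contains both. Hence $\lambda(z)\le\rho(z')$ and $S_z\subseteq S_{z'}$.

This proves the claim. A nested family of at most $jd$ sets allows at most $1+jd$ membership patterns, so $Y$ meets at most $1+jd$ clusters of order $j$.

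Finally, if $\sigma$ has a middle level, each extended piece meets it in the vertex of $Q_l$, of $Q_r$, or of $P$. Within a cluster, the edges of $Y$ therefore follow at most three search paths and meet at most $3d$ cells of order $j$. □

The proofs of Lemmas 6 and 7 now apply with Lemma 9 in place of Lemma 4 and with (6) in place of (3). Only the constant in (5) changes. This gives our main result.

**Theorem 10.** *On every planar decision dag with $n$ edges and depth $h$, the direct algorithm can be simulated, after $O(nh^\omega\log n)$ preprocessing time, so that a trial with an instance of length $k$ takes time*

$$O(h^2k^{\omega-2}\log^2n).$$

*In particular, every trial takes time $O(h^\omega\log^2n)$.*

Since the predictions are identical, all loss bounds of the direct algorithm carry over. This includes the bounds relative to the best pruning and to the best convex combination of prunings in [18, Theorems 2 and 3].

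## 7. A lower bound for exact simulation

An *algebraic simulator* is a deterministic simulator that handles real numbers only by copying, by the four arithmetic operations and by comparisons, each at unit cost. Its control flow and addressing depend on real data only through the outcomes of comparisons. We place no limit on its preprocessing or memory. The proof below uses the classical transcendence degree method for computations with preprocessed coefficients (see [3, Chapter 5]).

We consider the WAA with logarithmic loss, and take all outcomes to be $1$. This algorithm predicts the weighted average of the $\xi(e)$ and multiplies $v_e$ by $\xi(e)$. Its prediction is thus the ratio of the value of $Z$ after the trial to the value before it.

**Theorem 11.** *Let $m\ge2$ and $k$ be powers of two with $\log_2m\le k\le m$. There is a cofacial decision dag with depth $2m$, $\Theta(m^2)$ edges and positive initial weights that has the following property. For every algebraic simulator of the WAA with logarithmic loss, there are arbitrarily long sequences of trials, with instances of length $O(k)$, on which the average time per trial is $\Omega(km)$.*

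**Proof.** Take the grid with vertices $(p,q)$, $0\le p,q\le m$, with edges directed toward larger coordinates. Its source is $(0,0)$ and its sink is $(m,m)$. Number the vertices of each of its two boundary paths from $0$ to $2m$. On each of these paths, add a shortcut edge from vertex $i2^r$ to vertex $(i+1)2^r$, for all $r\ge1$ and all $i$ in range.

The shortcuts can be drawn outside the grid without crossings, leaving the source and sink on the outer face. They change neither the depth nor the closed sets. With their help, every subpath of a boundary path extends to an $\mathtt s$–$\mathtt t$ path by $O(\log m)$ further edges.

For $0\le p,q<m$, give the edge from $(p,q)$ to $(p,q+1)$ a weight $\theta_{pq}\in(0,1)$, choosing these numbers algebraically independent over $\mathbb Q$. Give all other edges weight $1$. For $0\le i,j<m$, let $e_i$ be the edge from $(i,0)$ to $(i+1,0)$, and let $e'_j$ be the edge from $(0,j)$ to $(0,j+1)$. Describing closed sets by their column heights, we see that the prunings containing both $e_i$ and $e'_j$ have total weight

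$$C_{ij}=\sum_{j=q_0\ge q_1\ge\dots\ge q_i\ge0}\ \prod_{p=0}^i\theta_{p,q_p}.$$

This expression involves only numbers $\theta_{pq}$ with $p\le i$ and $q\le j$. The number $\theta_{ij}$ occurs in exactly one term, and there to the first power. By induction on $i+j$, every $\theta_{ij}$ is a rational function of the entries of $C$. So the $m^2$ entries of $C$ are algebraically independent.

We group the trials into blocks of $2m/k$. Divide each of the sequences $(e_i)$ and $(e'_j)$ into runs of $k$ consecutive edges. A block has one trial for each run, whose instance is a path of length $O(k)$ containing the run. An edge $e_i$ of the run predicts $\xi_i\in(0,1)$, and an edge $e'_j$ of the run predicts $\zeta_j\in(0,1)$. Edges outside the run predict $1$.

The product of the predictions in a block telescopes to the ratio of the final and initial values of $Z$. It is a polynomial $g(\boldsymbol\xi,\boldsymbol\zeta)$. A pruning contains at most one $e_i$ and at most one $e'_j$, and earlier blocks have changed only the weights of these edges. So the coefficient of $\xi_i\zeta_j$ in $g$ has the form $\gamma_{ij}=\alpha_i\beta_jC_{ij}$ with $\alpha_i,\beta_j>0$. The $(m-1)^2$ numbers

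$$\frac{\gamma_{ij}\gamma_{00}}{\gamma_{i0}\gamma_{0j}}=\frac{C_{ij}C_{00}}{C_{i0}C_{0j}},\qquad1\le i,j<m,\tag{7}$$

are therefore algebraically independent.

Fix the state of the simulator at the start of a block. There are only countably many possible sequences of comparison outcomes during the block, so one of them occurs on a set of inputs $(\boldsymbol\xi,\boldsymbol\zeta)$ of positive measure. Suppose that this execution takes $c$ steps. It reads at most $2c$ real constants or numbers stored before the block. Let $\mathbb F$ be the field that they generate over $\mathbb Q$.

On this set of inputs, the product of the outputs is given by a rational function $g_1/g_2$ with coefficients in $\mathbb F$. It agrees with $g$ on a set of positive measure, so $g_2g=g_1$ identically. This identity is a linear system over $\mathbb F$ that uniquely determines the coefficients of $g$. Hence these coefficients lie in $\mathbb F$, and so do the numbers (7). Comparing transcendence degrees gives $2c\ge(m-1)^2$.

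Choose the inputs of the block from this set, and repeat the argument for the next block. The average time per trial is at least $(m-1)^2k/(4m)=\Omega(km)$. □

Taking $k=m=\Theta(\min\{h,\sqrt n\})$ shows that $\Omega(\min\{n,h^2\})$ time per trial is needed on cofacial dags with at most $n$ edges and depth at most $h$. Taking $k=\Theta(\log m)$ shows that instances of logarithmic length can require $\Omega(\sqrt n\log n)$ time. So the depth in Theorem 10 cannot be replaced by the length of the instance, in contrast with the series–parallel case.

## 8. Concluding remarks

For cofacial dags we may use the faster of our algorithm and that of [18]. The worst-case time per trial of exact algebraic simulation then lies between

$$\Omega(\min\{n,h^2\})\quad\text{and}\quad O(\min\{n,h^\omega\log^2n\}).$$

With the bound of [13], the two sides differ by a factor of at most $O(h^{1/4+\varepsilon}\log^2n)$. The exponents of $h$ agree if the exponent of matrix multiplication is $2$.

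We do not know whether time $h^2\operatorname{polylog}n$ is attainable without that assumption. For short instances the gap between Theorems 10 and 11 is wider, and on series–parallel dags the algorithm of [18] remains faster than ours. Our algorithm also stores more than the $O(n)$ numbers used in [18]. It is open whether the same time per trial can be achieved in linear space.
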